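# Regions of Attraction of Load Tap Changers under AC Power Flow: A Sharp Margin for Networks with Uniform r/x and Fixed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known orthant-shaped regions of attraction (ROAs) of networked load tap changers (LTCs) rest on a reactive power model. We study them under the exact AC equations with admittance loads, a common r/x ratio, and generators modeled as fixed voltage phasors. Let $\phi$ bound the generator phases and the mismatch between line and load angles, and let $\nu$ bound the voltages at the corner of the orthant from below. For small $\phi$, we show that the orthant is an ROA in every meshed network once the secondary voltages at its corner exceed their set-points by the relative margin $\exp(-(1-o(1))\pi/(2\kappa))$, where $\kappa=(1-\nu)\tan\phi$. This covers continuous LTCs with arbitrary time constants, and asynchronous discrete LTCs whose relative step is at most half the deadband. For $\nu<1/2$, the statement fails without a margin and the constant $\pi/2$ is optimal. Two explicit results treat large nonnegative mismatch under bounds on the bus angles. One excludes collapse in meshed networks with in-phase sources. The other gives an ROA in single-source radial networks. Two different r/x ratios, however close, can defeat a margin of 10%.

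**Index Terms.** Voltage stability, load tap changer, region of attraction, AC power flow.

## I. Introduction

A power system can collapse after a disturbance even though a stable operating point still exists. Each LTC lowers its ratio to restore its own secondary voltage. The restored load depresses the network voltages, and other LTCs follow. Whether this process ends in recovery depends on the tap positions, so it cannot be decided from power flow solvability alone [2]. One needs an ROA.

Liu and Vu [3] constructed ROAs of the form $\{r\ge\underline r\}$ for a continuous reactive power model. Cui, Zamzam, Cavraro and Bernstein [1] showed that it suffices to check the secondary voltages at the corner $\underline r$, and built a convex monitoring and control scheme on this certificate. Discrete LTCs were studied in [4], with explicit regions for three-bus radial systems. The authors of [1] also tried their certificate numerically with discrete taps and full AC power flow. It worked in most cases, failed in three, and its analysis was left open.

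The obstacle is the loss of monotonicity. In the reactive model, raising one tap ratio raises every primary voltage, and the arguments of [1], [3] depend on this. Under AC power flow, monotonicity results are available for radial networks with constant power loads [5], [6]. Even there, voltage sensitivities can change sign [7], and reverse flows can create several stable operating points [8]. To our knowledge, the corner certificate has been neither proved nor disproved for meshed AC networks with fixed sources.

This paper determines the margin that the certificate needs when the lines share one r/x ratio and the generators are fixed phasors. There are three contributions.

1. For small angle mismatch $\phi$ and corner voltages bounded below, a margin exponentially small in $1/\phi$ makes the certificate valid (Theorem 2). The margin does not depend on the size or topology of the network, or on the timing of the LTCs. The corner may lie on the lower branch of the nose curve. Discrete taps are covered under a step condition.
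2. When corner voltages below $1/2$ are admitted, a margin with the same exponent is necessary (Theorem 3). The assumption of a common r/x ratio cannot be dropped (Proposition 1).
3. For large nonnegative mismatch, we give explicit certificates under bounds on the bus angles. They apply to meshed networks with in-phase sources (Theorem 4) and to single-source radial networks (Theorem 5).

Section II sets up the model. Section III states the results, and Section IV derives a monitoring test from them. The main proofs are in the appendices.

## II. Notation and System Modeling

### A. Notation

Inequalities and absolute values of vectors and matrices are entrywise. We write $[x]$ for the diagonal matrix with diagonal $x$, $\mathbf 1$ for the all-ones vector, $j$ for the imaginary unit, and $z^*$ for the conjugate of $z$. We set $\arg 0=0$.

We use a standard fact [9, Ch. 6]. A real matrix with nonpositive off-diagonal entries is a nonsingular M-matrix if it is positive definite or has a nonnegative inverse. Its diagonal is then positive, its inverse is nonnegative, and its Jacobi series converges.

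### B. System Modeling

The network is a connected graph with load buses $1,\dots,n$ and at least one generator bus. Generator $g$ holds a fixed phasor $E_g$, normalized so that $0<|E_g|\le1$. Line $(i,k)$ has admittance $b_{ik}e^{-j\psi}$, where $b_{ik}>0$ and $\psi$ is common to all lines. Lossless lines have $\psi=\pi/2$.

Load $i$ is a constant admittance $\gamma_ie^{-j\psi}$, with $\operatorname{Re}\gamma_i\ge0$, behind an ideal LTC of ratio $r_i:1$. We call $\arg\gamma_i$ its *mismatch*. It equals the line impedance angle minus the power factor angle of the load. Unloaded buses may be removed by Kron reduction or kept with $\gamma_i=0$.

Let $L$ be the load-bus block of the Laplacian with weights $b_{ik}$. The primary voltage phasors $V(r)$ solve
$$
(L+[a(r)])\,V=h,\qquad a_i(r)=\frac{\gamma_i}{r_i^2},\qquad h_i=\sum_g b_{ig}E_g. \tag{1}
$$
The solution is unique because $L$ is positive definite. The secondary voltages are $V_{s,i}=|V_i|/r_i$. The reactive model of [1] is the case of real positive $\gamma_i$ and $E_g$.

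By rescaling $r_i$ and $\gamma_i$, we take all set-points equal to $1$. The continuous LTC model is
$$
T_i\dot r_i=V_{s,i}(r)-1,\qquad T_i>0. \tag{2}
$$
A discrete LTC has a step $\Delta_i>0$ and a deadband $[1-d_i,1+d_i]$. When it is polled, it updates by
$$
r_i\leftarrow\begin{cases}r_i+\Delta_i,&V_{s,i}>1+d_i,\\ r_i-\Delta_i,&V_{s,i}<1-d_i,\\ r_i,&\text{otherwise.}\end{cases} \tag{3}
$$
In a *run* of (3), an arbitrary set of LTCs is polled at each instant, and every LTC is polled infinitely often. This includes synchronous updates and unequal or voltage-dependent delays.

**Definition 1.** For $\underline r>0$ and $\mu\ge0$, let
$$
\mathcal A(\underline r)=\{r: r\ge\underline r\},\qquad \mathcal P_\mu=\{r>0: V_{s,i}(r)\ge1+\mu\ \text{ for all } i\}.
$$

**Definition 2.** The set $\mathcal A(\underline r)$ is a *robust ROA* if both of the following hold.

- It contains exactly one equilibrium $\alpha$ of (2). For all time constants, $\alpha$ is asymptotically stable, and every trajectory starting in $\mathcal A(\underline r)$ stays there and converges to $\alpha$.
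- Whenever
$$
\Delta_i\le d_i\,\underline r_i\quad\text{for all } i, \tag{4}
$$
every run of (3) starting in $\mathcal A(\underline r)$ stays there and stops after finitely many tap changes, with all secondary voltages in their deadbands.

### C. Problem Statement

We ask two questions.

- How large must $\mu$ be for $\underline r\in\mathcal P_\mu$ to make $\mathcal A(\underline r)$ a robust ROA in all networks with given angle and voltage bounds?
- Which explicit conditions at the single point $\underline r$ suffice when the mismatch is large?

## III. Characterization of ROA

### A. The Sharp Margin in Meshed Networks

The reactive model needs no margin. We quote this result for comparison and do not use it in the proofs.

**Theorem 1** ([1, Thm. 2]). Let all $\gamma_i$ and $E_g$ be real and positive, let the load buses induce a connected graph, and let the equilibria of (2) be isolated. If $\underline r\in\mathcal P_0$ is not an equilibrium, then $\mathcal A(\underline r)$ is an ROA of the largest equilibrium of (2).

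For AC networks, we consider the conditions
$$
|\arg\gamma_i|\le\phi,\qquad |\arg E_g|\le\phi,\qquad |V_i(\underline r)|\ge\nu\qquad\text{for all } i,g, \tag{5}
$$
with $0<\phi<\pi/2$ and $0<\nu<1$. The governing parameter combines the voltage drop and the mismatch:
$$
\kappa=(1-\nu)\tan\phi.
$$

**Theorem 2.** For all $\nu,\eta\in(0,1)$ there is $\phi_0>0$, depending only on $\nu$ and $\eta$, with the following property. If (5) holds with $\phi\le\phi_0$, and
$$
\underline r\in\mathcal P_\mu,\qquad \mu=\exp\Big(-(1-\eta)\frac{\pi}{2\kappa}\Big),
$$
then $\mathcal A(\underline r)$ is a robust ROA.

*Proof.* See Appendix B. ∎

This margin is smaller than every power of $\phi$. Nevertheless, it cannot be removed.

**Theorem 3.** Let $0<\nu<1/2$ and $\eta>0$. For every sufficiently small $\phi>0$, there are a lossless network with one generator and all mismatches equal to $\phi$, and a point $\underline r$ satisfying (5), such that
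$$
\underline r\in\mathcal P_\mu,\qquad \mu=\exp\Big(-(1+\eta)\frac{\pi}{2\kappa}\Big),
$$
and, for suitable time constants, a trajectory of (2) starting in $\mathcal A(\underline r)$ drives a tap ratio to zero in finite time.

*Proof.* See Appendix C. ∎

Let $\mu^\star(\phi,\nu)$ be the infimum of the margins $\mu$ for which (5) and $\underline r\in\mathcal P_\mu$ imply, in every network, that $\mathcal A(\underline r)$ is a robust ROA. The two theorems give the following.

**Corollary 1.** For $0<\nu<1/2$,
$$
\lim_{\phi\to0}\ \phi\,\ln\frac1{\mu^\star(\phi,\nu)}=\frac{\pi}{2(1-\nu)}.
$$

*Remark.* A voltage rise rotates in phase as it propagates through loaded buses. After a quarter turn it begins to lower voltage magnitudes. Rotation by an angle $\theta$ comes with attenuation by about $e^{-\theta/\kappa}$ or more, which explains the exponent. The networks of Theorem 3 are worst cases, with widely spread line weights and time constants.

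If the line angles differ, the required margin does not tend to zero with the angular spread.

**Proposition 1.** Let $\psi\ne\psi'$ lie in $[0,\pi/2]$. There is a network with one generator, lines of angles $\psi$ and $\psi'$, and two LTC loads of angle $\psi$, all other buses being unloaded, with the following property. Some $\underline r\in\mathcal P_{0.1}$ has both load voltages above $0.49$, and $\mathcal A(\underline r)$ contains the initial point of a collapsing trajectory of (2) for suitable time constants.

*Proof.* See Appendix C. ∎

### B. Large Mismatch

Small mismatch describes mostly reactive loads on a lossless network, or a feeder whose impedance angle is close to the power factor angle of its loads. Transmission networks have larger mismatch, and we do not estimate $\phi_0$. The next result is explicit and applies to every $\phi<\pi/2$.

**Theorem 4.** Let all $E_g$ be real and positive, and let $0\le\arg\gamma_i\le\phi$. Suppose that, for all $i$,
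$$
|V_i(\underline r)|\ge\nu,\qquad 0\le-\arg V_i(\underline r)\le\frac\pi2-\phi.
$$
Put $\epsilon_0=\kappa e^{-\pi/(2\kappa)}$. Then
$$
|V_i(r)|\ge|V_i(\underline r)|-\epsilon_0\qquad\text{for all } i \text{ and all } r\in\mathcal A(\underline r). \tag{6}
$$
If $\epsilon_0<\nu$ and $\underline r\in\mathcal P_\mu$ with $\mu>\epsilon_0/(\nu-\epsilon_0)$, then $\mathcal A(\underline r)$ is positively invariant under (2), and under (3) when (4) holds. If in addition $\nu-\epsilon_0>2/(2+\cos\phi)$, it is a robust ROA.

*Proof.* See Appendix D. ∎

**Table I. Margins given by Theorem 4, rounded up.**

| $\phi$ | $\nu$ | Admissible lag at $\underline r$ | Sufficient $\mu$ | Conclusion |
|---|---|---|---|---|
| 70° | 0.90 | 20° | 0.11% | robust ROA |
| 60° | 0.85 | 30° | 0.08% | robust ROA |
| 45° | 0.75 | 45° | 0.07% | robust ROA |
| 30° | 0.50 | 60° | 0.26% | invariance |
| 20° | 0.35 | 70° | 0.09% | invariance |

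### C. Radial Networks

On a tree, an angle bound at the corner gives exact monotonicity on the whole orthant.

**Theorem 5.** Let the network be a tree with one generator, and let $0\le\arg\gamma_i\le\pi/2$. Suppose that $\vartheta=L^{-1}\operatorname{Im}a(\underline r)$ satisfies
$$
\vartheta_k\le\frac\pi4+\frac12\arg\gamma_k\qquad\text{whenever }\gamma_k\neq0. \tag{7}
$$
If $V_{s,i}(\underline r)>1+d_i$ for all $i$, then $\mathcal A(\underline r)$ is a robust ROA. For the continuous model alone, one may take $d_i=0$.

*Proof.* See Appendix E. ∎

In a lossless network, $\vartheta$ consists of the DC power flow lags with the loads evaluated at unit primary voltage. For one lossless line feeding a resistive load, the nose is at $\vartheta=1$, while (7) allows $\vartheta\le\pi/2$. The theorem therefore reaches the lower branch even at unity power factor.

### D. A Common Criterion

Theorems 2, 4 and 5 follow from one static criterion, in the spirit of the box conditions for asynchronous iterations [10, Ch. 6].

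For a box $\mathcal B=\{r:r^-\le r\le r^+\}$, let $\mathcal S=\{i:r_i^-<r_i^+\}$. Call $\mathcal B$ *recurrent* if $\mathcal S\ne\emptyset$ and
$$
\begin{aligned}
&\min_{\mathcal B}|V_i|\le r_i^-\quad\text{and}\quad \max_{\mathcal B}|V_i|\ge r_i^+ &&(i\in\mathcal S),\\
&\min_{\mathcal B}|V_i|\le(1+d_i)r_i^- &&(i\notin\mathcal S).
\end{aligned} \tag{8}
$$

**Lemma 1.** Suppose $|V(r)|>\underline r$ for all $r\in\mathcal A(\underline r)$. Then $\mathcal A(\underline r)$ is positively invariant under (2), and under (3) when (4) holds. If it also contains no recurrent box, it is a robust ROA.

*Proof.* See Appendix A. ∎

## IV. Stability Monitoring

Consider discrete LTCs at positions $r_0\ge r^{\min}$, where $r^{\min}$ lists the lowest available ratios. We want to know whether some run of (3) calls for a ratio below its limit. In this section, (4) is not assumed.

The *descent test with margin $\mu$* starts at $r_0$. As long as some tap has $V_{s,i}<(1+\mu)(1-d_i)$, it lowers one such tap by one step. The test fails if a tap goes below its limit and passes otherwise. It solves (1) at most $1+\sum_i(r_{0,i}-r_i^{\min})/\Delta_i$ times.

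**Corollary 2.** If the test with margin $0$ fails, some run from $r_0$ goes below a tap limit. Conversely, let $\nu=\min_i(1-d_i)r_i^{\min}\in(0,1)$, and let the load angles, generator angles and $\mu$ be as in Theorem 2. If the test with margin $\mu$ passes, no run does.

*Proof.* With margin $0$, the steps of the test form the beginning of a run.

If the test with margin $\mu$ passes, its final point $\underline r$ satisfies (5). Lemma 3(iii) in Appendix B gives $|V_i(r)|\ge|V_i(\underline r)|/(1+\mu)\ge(1-d_i)\underline r_i$ on $\mathcal A(\underline r)$. A tap at $\underline r_i$ therefore never steps down. Every run uses the same grid of tap positions as the test, so it stays in $\mathcal A(\underline r)$. ∎

Thus a single switching sequence decides safety for all of them, up to an exponentially small shift of the lower deadband edge.

## V. Conclusion

For networks with a common r/x ratio and fixed source phasors, the corner certificate of [1] extends to AC power flow at small mismatch, and to discrete taps under (4). It requires a margin, whose exponent has been determined for $\nu<1/2$. Explicit versions hold at large nonnegative mismatch under angle bounds.

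Several cases remain open. In meshed networks with both large mismatch and low voltage, Theorem 4 gives invariance but not convergence. The simulations in [1] also involve PV generators, shunt capacitors, mixed r/x ratios and steps larger than (4) allows, which our convergence results do not cover.

## Appendix A: Supporting Lemmas

At a tap position $r$, put $\beta=\operatorname{Re}a$ and
$$
G=(L+[a])^{-1},\qquad R=(L+[\beta])^{-1},\qquad U=R\hat h,\qquad \hat h_i=\sum_gb_{ig}|E_g|.
$$
When the voltages are nonzero, put $K_{ik}=G_{ik}a_kV_k/V_i$.

**Lemma 2.** (i) The matrix $R$ is nonnegative and nondecreasing in $r$. Moreover, $|G|\le R$ and $|V|\le U\le\mathbf 1-R\beta\le\mathbf 1$.

(ii) For a second position $r'$, let $x_i=V_i(r')/V_i(r)$ and $\tau_i=1-(r_i/r_i')^2$. Then
$$
x_i-1=\sum_kK_{ik}(r)\,\tau_kx_k. \tag{9}
$$
In particular, $\partial\ln|V_i|/\partial\ln r_k=2\operatorname{Re}K_{ik}$.

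*Proof.* Let $B$ be the matrix of weights between load buses, and let $D$ be diagonal with entries $D_i=L_{ii}+a_i$. The Jacobi series is
$$
G=\sum_{m\ge0}(D^{-1}B)^mD^{-1}. \tag{10}
$$
It is dominated termwise by the convergent series for $R$, whose terms are nondecreasing in $r$. Also, $|h|\le\hat h\le L\mathbf 1$ and $RL\mathbf 1=\mathbf 1-R\beta$. This proves (i).

For (ii), subtract (1) at the two positions to get $V(r')-V(r)=G(r)[a(r)][\tau]V(r')$, and divide row $i$ by $V_i(r)$. ∎

*Proof of Lemma 1.* Consider (2) first, with flow $\Phi_t$. Take any $\bar r$ with $\bar r_i>\max\{1,\underline r_i\}$, and let $\mathcal Q=\{\underline r\le r\le\bar r\}$. Since $\underline r<|V|\le\mathbf 1$, the vector field points strictly inward on every face of $\mathcal Q$. This proves invariance.

The set $\Omega=\bigcap_{t\ge0}\Phi_t(\mathcal Q)$ is nonempty and compact, and it consists of complete trajectories. At a point of $\Omega$ where $r_i$ is smallest or largest, we have $\dot r_i=0$ and hence $|V_i|=r_i$. The smallest box containing $\Omega$ therefore satisfies (8).

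If no box is recurrent, then $\Omega$ is a single equilibrium $\alpha$, interior to $\mathcal Q$. The sets $\Phi_t(\mathcal Q)$ are positively invariant neighborhoods that shrink to $\alpha$. This gives stability and convergence. Every equilibrium in $\mathcal Q$ belongs to $\Omega$, and $\bar r$ is arbitrary, so $\alpha$ is the only equilibrium in $\mathcal A(\underline r)$.

Now consider (3) under (4). A downward step from $r\in\mathcal A(\underline r)$ requires
$$
\underline r_i<|V_i(r)|<(1-d_i)r_i\le r_i-\Delta_i.
$$
An upward step requires $1\ge|V_i(r)|>r_i+\Delta_i$. A run therefore stays in $\mathcal A(\underline r)$ and visits finitely many states.

Let $\mathcal B$ be the smallest box containing the states visited infinitely often. A tap $i\in\mathcal S$ steps down to $r_i^-$ and up to $r_i^+$ infinitely often, so the preceding inequalities give the first line of (8). A tap $i\notin\mathcal S$ is polled infinitely often without moving, which gives the second line. If no box is recurrent, $\mathcal B$ is a point. The run then stops, and all secondary voltages lie in their deadbands. ∎

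## Appendix B: Proof of Theorem 2

Put
$$
\sigma=\min\{\eta/2,\nu\},\qquad\lambda=\frac{1-\sigma}{\kappa},\qquad\epsilon=e^{-\lambda\pi/2}.
$$
The letter $C$ denotes constants depending only on $\nu$ and $\eta$. The symbols $O(\cdot)$ and $o(1)$ refer to $\phi\to0$ and are uniform over networks. Note that $\lambda\phi\le C$, $\mu=o(1)$ and $\epsilon/\mu=o(1)$.

### A gauge for phase rotation

For $z\in\mathbb C$, define
$$
N(z)=\inf\Big\{\sum_mc_me^{\lambda|\theta_m|}:\ z=\sum_mc_me^{j\theta_m},\ c_m\ge0,\ \theta_m\in\mathbb R\Big\},
$$
where the sums are finite. Planar convex sets closed under multiplication, such as the unit ball of $N$, go back to Dmitriev and Dynkin [11].

The function $N$ is subadditive, submultiplicative, positively homogeneous and invariant under conjugation. It is finite and convex, hence continuous. The inequalities $\cos\theta\ge-\epsilon e^{\lambda|\theta|}$ and $|\sin\theta|\le e^{\lambda|\theta|}/\lambda$ give
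$$
\operatorname{Re}z\ge-\epsilon N(z),\qquad|\operatorname{Im}z|\le N(z)/\lambda. \tag{11}
$$
Finally, $|z|\le N(z)\le|z|e^{\lambda|\arg z|}$. Thus $N(z)\le C|z|$ whenever $\arg z=O(\phi)$.

**Lemma 3.** Assume (5) with $\phi$ small. For $r,r'\in\mathcal A(\underline r)$, in the notation of Lemma 2:

(i) $\nu/2\le|V_i(r)|\le1$ and $\arg V_i(r)=O(\phi)$.

(ii) $\sum_kN(K_{ik}(r))\,(r_k/r_k')^2\le C$. In particular, $\sum_kN(K_{ik}(r))\le C$.

(iii) If $r\le r'$, then $N(x_i-1)\le C\|\tau\|_\infty$ and $|x_i|\ge\operatorname{Re}x_i\ge1-C\epsilon\|\tau\|_\infty\ge1/(1+\mu)$.

*Proof.* (i) Lemma 2 gives $U(r)\ge U(\underline r)\ge\nu\mathbf 1$. From
$$
V-U=R(h-\hat h)-jR[\operatorname{Im}a]V
$$
we obtain $|V-U|\le\phi\,U+\tan\phi\,R\beta\le\tan\phi\,\mathbf 1$. This proves (i).

(ii) Let $\ell=\lambda\tan\phi=(1-\sigma)/(1-\nu)\ge1$, and let underlined quantities be evaluated at $\underline r$. Put
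$$
M=L-(\ell-1)[\underline\beta]=\underline R^{-1}\big(I-\ell\,\underline R[\underline\beta]\big).
$$
By Lemma 2, the nonnegative matrix $\ell\,\underline R[\underline\beta]$ has row sums at most $1-\sigma$. Summing the geometric series, as in Khas'minskii's lemma [12], gives $M^{-1}\ge0$ and $M^{-1}\underline\beta\le\sigma^{-1}\mathbf 1$. Hence $M$ is a nonsingular M-matrix.

The numbers $D_i=L_{ii}+a_i(r)$ satisfy
$$
\operatorname{Re}D_i-\lambda|\operatorname{Im}D_i|\ge L_{ii}-(\ell-1)\beta_i\ge M_{ii}>0.
$$
Since $1/D_i=\int_0^\infty e^{-tD_i}\,dt$, it follows that $N(1/D_i)\le1/M_{ii}$. Comparing (10) termwise with the Jacobi series of $M^{-1}$ yields
$$
N(G_{ik}(r))\le(M^{-1})_{ik}.
$$
By (i), $N(K_{ik})\le C\,(M^{-1})_{ik}|a_k(r)|$. Also, $|a_k(r)|(r_k/r_k')^2=|a_k(r')|\le\underline\beta_k/\cos\phi$. Summing over $k$ proves (ii).

(iii) Here $0\le\tau_k<1$, and $N(x_k)\le C$ by (i). Apply $N$ to (9), then use (ii), (11) and $\epsilon/\mu=o(1)$. ∎

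### Exclusion of recurrent boxes

Lemma 3(iii) gives $|V(r)|\ge(1-C\epsilon)(1+\mu)\underline r>\underline r$ on $\mathcal A(\underline r)$. By Lemma 1, it remains to show that no box in $\mathcal A(\underline r)$ is recurrent. Suppose one is, and put
$$
\rho=\max_k\big(1-(r_k^-/r_k^+)^2\big)\in(0,1).
$$
Let $r^\circ$ agree with $\underline r$ on $\mathcal S$ and with $r^-$ elsewhere, so that $\underline r\le r^\circ\le r^-\le r^+$. Lemma 3(iii) and (8) give, for $k\in\mathcal S$,
$$
V_{s,k}(r^\circ)\ge(1+\mu)(1-C\epsilon),\qquad V_{s,k}(r^-)\le1+C\epsilon\rho,\qquad V_{s,k}(r^+)\ge1-C\epsilon\rho. \tag{12}
$$
We compare $r^-$ first with $r^\circ$ and then with $r^+$. The first comparison bounds the inverse of the linearization at $r^-$. The second uses that bound to force $\rho=0$.

*Step 1: an exact identity.* Apply (9) with $r=r^-$ and $r'\in\{r^\circ,r^+\}$. In both cases, $\tau_k=0$ outside $\mathcal S$. Define
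$$
u_k=\operatorname{Re}x_k-1,\qquad q_k=\frac{(x_k-1)^2}{x_k},\qquad p_k=\frac{V_{s,k}(r')^2}{V_{s,k}(r^-)^2}=|x_k|^2(1-\tau_k).
$$
Direct expansion shows that
$$
\tau_kx_k=x_k-\frac{p_k}{x_k^*}=2u_k-q_k^*-\frac{p_k-1}{x_k^*}.
$$
From now on, all indices range over $\mathcal S$. With $H_{ik}=2\operatorname{Re}K_{ik}(r^-)$, the real part of (9) becomes
$$
\big((I-H)u\big)_i=-\sum_k\operatorname{Re}(K_{ik}q_k^*)-\sum_k(p_k-1)\operatorname{Re}\frac{K_{ik}}{x_k^*}. \tag{13}
$$
Write $H=H_+-H_-$ for the entrywise positive and negative parts. By (11) and Lemma 3(ii), the row sums of $H_-$ are at most $C\epsilon$.

*Step 2: comparison with $r^\circ$.* By (12), $p_k\ge1+\mu$. Lemma 3(iii), applied to $r^\circ\le r^-$, gives $|x_k|\le2$ and $N(1/x_k-1)\le C$. Hence $N(1-x_k)\le C$ and $N(q_k)\le C$.

Put $f=(\mu/8)\mathbf 1-u$. By (11), $0<\mu/8-C\epsilon\le f_k\le C$. Equation (13) gives
$$
\big((I-H)f\big)_i=\frac\mu8+\sum_k\operatorname{Re}(K_{ik}q_k^*)+\sum_k\operatorname{Re}(K_{ik}z_k),\qquad z_k=\frac{p_k-1}{x_k^*}-\frac\mu4.
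$$
The number $(p_k-1)/x_k^*$ has modulus at least $\mu/2$ and argument $O(\phi)$. Therefore $z_k$ also has argument $O(\phi)$, and
$$
N(z_k)\le Cp_k\le C(r_k^-/r_k^\circ)^2.
$$
By (11) and Lemma 3(ii), both sums above are at least $-C\epsilon$. Since $H_-f\le C\epsilon\mathbf 1$, we obtain $(I-H_+)f\ge(\mu/10)\mathbf 1$. As $f>0$, the spectral radius of $H_+$ is below one, and
$$
(I-H_+)^{-1}\ge0,\qquad(I-H_+)^{-1}\mathbf 1\le\frac C\mu\,\mathbf 1. \tag{14}
$$

*Step 3: comparison with $r^+$.* Now $\|\tau\|_\infty=\rho$, so $N(x_k-1)\le C\rho$ and $N(q_k)\le C\rho$. By (12),
$$
-C\epsilon\rho\le p_k-1\le|x_k|^2-1\le C\rho.
$$
The right side of (13) is therefore at most $C\epsilon\rho$. To see this, use (11) for the first sum and for the terms with $p_k\ge1$, and use $\sum_k|K_{ik}|\le C$ for the terms with $p_k<1$.

Since $|u_k|\le C\rho$, it follows that $(I-H_+)u\le C\epsilon\rho\,\mathbf 1$. By (14), $u_k\le C(\epsilon/\mu)\rho$. By (11), also $u_k\ge-C\epsilon\rho$ and $|\operatorname{Im}x_k|\le C\rho/\lambda$. Thus $|x_k-1|\le o(1)\rho$, and
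$$
\rho=\max_k\tau_k=\max_k\Big(1-\frac{p_k}{|x_k|^2}\Big)\le o(1)\,\rho.
$$
This is impossible for small $\phi$. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Let $q=\nu/(1-\nu)$. Fix $\omega\in(0,\tfrac12-\nu)$, $\theta\in(\pi/2,\pi)$ and $b>0$ such that
$$
\theta\,\frac{b+q+1}{b}<(1+\eta)\frac\pi2. \tag{15}
$$
Put $\zeta=b/(b+q+e^{j\phi})$ and $m=\lceil\theta/|\arg\zeta|\rceil$.

The network has a generator with $E=1$ and load buses $0,\dots,m+1$. Its weights depend on a small number $s>0$.

- Bus $k\le m$ is joined to the generator with weight $s^kq$. If $k\ge1$, it is also joined to bus $k-1$ with weight $s^kb$.
- Bus $m+1$ is joined to the generator with weight $s^{m+1}(1-\omega)$ and to bus $m$ with weight $s^{m+1}\omega$.

Let $\underline V$ solve (1) with $a_k=s^ke^{j\phi}$. Define $\underline r_k=|\underline V_k|/(1+\mu)$ and $\gamma_k=s^ke^{j\phi}\underline r_k^2$. We check below that $|\underline V_k|>\nu$, so $\underline r\in\mathcal P_\mu$.

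With $t_k=(\underline r_k/r_k)^2$, the network equations read
$$
\begin{aligned}
(q+t_0e^{j\phi})V_0&=q+O(s),\\
(b+q+t_ke^{j\phi})V_k&=q+bV_{k-1}+O(s),\qquad1\le k\le m,\\
(1+t_{m+1}e^{j\phi})V_{m+1}&=W:=1-\omega+\omega V_m.
\end{aligned}
$$
The errors are uniform in $t$ because $|V|\le\mathbf 1$.

Consider first the limit $s=0$. At $t=\mathbf 1$, buses $0,\dots,m$ all have voltage $v=q/(q+e^{j\phi})$, and $|v|>\nu$. Also, $|V_{m+1}|\ge(1-2\omega)/2>\nu$. Let $\underline W$ be the value of $W$ at $t=\mathbf 1$.

Raise tap $0$ until $t_0=1/2$. Then $W$ becomes
$$
W'=\underline W+\omega z\zeta^m,\qquad z=\frac{q}{q+e^{j\phi}/2}-v.
$$
As $\phi\to0$, both $z$ and $\underline W$ tend to positive numbers, while $|\zeta|^m\to0$ and $\arg\zeta^m\to-\theta$. Since $\cos\theta<0$, there is $c>0$ such that $|W'/\underline W|\le1-c|\zeta|^m$ for small $\phi$.

Next, we have
$$
-\ln|\zeta|\le\frac{q+1}{b},\qquad m\sim\frac{\theta(b+q+1)}{\phi},\qquad\frac{q+1}{\phi}\sim\frac1\kappa.
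$$
By (15), $\mu=o(|\zeta|^m)$. Hence $(1+\mu)|W'/\underline W|<1$ for small $\phi$.

Fix such a $\phi$. Then fix $s>0$ so small that this inequality, uniformly in $t_{m+1}$, and the bounds $|\underline V_k|>\nu$ persist. Since $|1+te^{j\phi}|\ge\sqrt t\,|1+e^{j\phi}|$ for all $t>0$,
$$
V_{s,m+1}=\frac{\sqrt{t_{m+1}}\,|W|}{\underline r_{m+1}\,|1+t_{m+1}e^{j\phi}|}\le(1+\mu)\frac{|W|}{|\underline W|}.
$$

Start (2) at $t_0=1/2$ with all other $t_k=1$. This point lies in $\mathcal A(\underline r)$. While taps $0,\dots,m$ stay near their initial values, $V_{s,m+1}\le1-c'$ for some $c'>0$ and every $r_{m+1}>0$. Take $T_{m+1}=1$. Take the other time constants so large that those taps stay near their initial values up to time $\underline r_{m+1}/c'$. By that time, $r_{m+1}$ has reached zero. ∎

*Proof of Proposition 1.* We use the fact that passive networks with two kinds of element can have voltage gain [13], and derive the form we need.

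Consider unloaded networks built from the two kinds of line, driven at terminals $A$ and $B$, with an output bus $O$. Let $\mathcal T$ be the closure of the set of ratios $(V_O-V_A)/(V_B-V_A)$.

- Exchanging $A$ and $B$ shows that $\mathcal T$ is closed under $z\mapsto1-z$.
- Connecting a second network, with its admittances scaled down, across $A$ and $O$ shows that $\mathcal T$ is closed under products.
- Joining the outputs of two parallel networks by a weak divider shows that $\mathcal T$ is convex.

Two lines in series give the ratio $1/2$, and also a nonreal ratio. Some segment between consecutive powers of the latter contains a negative number $-c$. Then $-c(1+c)^k\in\mathcal T$ for all $k$, so $-1\in\mathcal T$ by convexity.

Join load $1$, with $a_1=t_1$, to a generator $E=1$ by a line of angle $\psi$ and weight $1$. Attach a network of ratio close to $-1$, scaled by $s$, with $A$ at the generator and $B$ at bus $1$. Join load $2$, with $a_2=s^2t_2$, to $O$ by a line of angle $\psi$ and weight $s^2$.

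Then $V_2=V_O/(1+t_2)$. Up to arbitrarily small errors, uniform in $t_2$, we also have $V_1=1/(1+t_1)$ and $V_O=2-V_1$. Choose $\gamma$ and $\underline r$ as before, so that both secondary voltages equal $1.1$ at $t=(1,1)$.

Moving to $t_1=1/2$ lowers $V_O$ from about $3/2$ to about $4/3$. Since $1.1\cdot8/9<0.98$, we get $V_{s,2}<0.99$ for every $r_2$. Tap $2$ therefore collapses if tap $1$ is slow enough. ∎

## Appendix D: Proof of Theorem 4

Let $X$ be the continuous-time random walk that jumps from $i$ to $k$ at rate $b_{ik}$. Stop it at the time $t_G$ when it first reaches a generator. The Feynman–Kac formula gives
$$
V_i(r)=\mathbb E_i\big[E_{X(t_G)}e^{-w}\big],\qquad w=\int_0^{t_G}a_{X(t)}(r)\,dt.
$$
Indeed, conditioning on the first jump shows that the right side solves (1).

Let $\underline w$ be the same integral at $\underline r$, and put $Y=\operatorname{Im}\underline w$. For $r\ge\underline r$, both $w$ and $\underline w-w$ lie in the sector $0\le\arg z\le\phi$.

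*Step 1: a pathwise bound.* Fix $i$ and let $\theta=-\arg V_i(\underline r)$. Define
$$
F(z)=\operatorname{Re}e^{j\theta-z},\qquad J(y)=\int_{\pi/2}^{\max\{y,\pi/2\}}e^{-s\cot\phi}\,ds.
$$
We claim that
$$
F(\underline w)-F(w)\le J(Y). \tag{16}
$$
The derivative of $F$ in a direction $e^{j\chi}$, with $0\le\chi\le\phi$, is $-e^{-\operatorname{Re}z}\cos(\chi+\theta-\operatorname{Im}z)$. It is nonpositive when $0\le\operatorname{Im}z\le\pi/2$, because $0\le\chi+\theta\le\pi/2$. This proves (16) if $Y\le\pi/2$.

Otherwise, let $z$ be the first point of the segment from $w$ to $\underline w$ with $y:=\operatorname{Im}z\ge\pi/2$. Then $F(z)\le F(w)$. Move from $z$ to $\underline w$, first horizontally and then vertically. The horizontal move increases $F$ by at most
$$
e^{-\operatorname{Re}z}\max\{0,-\cos(y-\theta)\}\le e^{-y\cot\phi}\Big(y-\frac\pi2\Big)\le J(y).
$$
The vertical move increases $F$ by at most
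$$
e^{-\operatorname{Re}\underline w}(Y-y)\le e^{-Y\cot\phi}(Y-y)\le J(Y)-J(y).
$$
This proves (16).

*Step 2: a tail bound.* For each load bus $k$, let
$$
\Lambda_k(y)=\int_y^\infty e^{-s\cot\phi}\,\mathbb P_k(Y>s)\,ds.
$$
We have $Y\cot\phi\le\operatorname{Re}\underline w$ and $\mathbb E_ke^{-\operatorname{Re}\underline w}\ge|V_k(\underline r)|\ge\nu$. Therefore
$$
\Lambda_k(0)=\tan\phi\,\big(1-\mathbb E_ke^{-Y\cot\phi}\big)\le\kappa.
$$
Apply the strong Markov property when the running integral defining $Y$ first exceeds $y$. For almost every $y$, it gives
$$
\Lambda_i(y)\le\kappa\,e^{-y\cot\phi}\,\mathbb P_i(Y>y)=-\kappa\Lambda_i'(y).
$$
Hence $\Lambda_i(y)\le\kappa e^{-y/\kappa}$, and $\mathbb E_iJ(Y)=\Lambda_i(\pi/2)\le\epsilon_0$. Since $0<E_g\le1$, (16) yields
$$
|V_i(r)|\ge\mathbb E_i\big[E_{X(t_G)}F(w)\big]\ge|V_i(\underline r)|-\epsilon_0.
$$
This is (6).

*Step 3: dynamics.* The margin gives $|V_i(\underline r)|-\underline r_i\ge\nu\mu/(1+\mu)>\epsilon_0$. By (6) and Lemma 1, $\mathcal A(\underline r)$ is positively invariant.

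Under the last hypothesis, $|V_i|\ge\nu-\epsilon_0>2/(2+\cos\phi)$ on $\mathcal A(\underline r)$. Lemma 2 then gives
$$
\sum_k\left|\frac{\partial\ln|V_i|}{\partial\ln r_k}\right|\le\frac{2(R\beta)_i}{|V_i|\cos\phi}\le\frac{2(1-|V_i|)}{|V_i|\cos\phi}<1.
$$
In a box with $\mathcal S\neq\emptyset$, choose $i$ maximizing $\ln(r_i^+/r_i^-)$. The oscillation of $\ln|V_i|$ over the box is strictly smaller than this maximum, so (8) fails. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 5

Root the tree at the generator and take its phasor to be positive. Denote the upstream and downstream ends of a line $e$ by $e^-$ and $e^+$.

*Step 1: monotonicity.* Let $Y_e$ be the admittance of the subtree at $e^+$, in the normalization of (1). Then $V_{e^-}/V_{e^+}=1+Y_e/b_e$, and
$$
Y_e=a_{e^+}+\sum_{e'\text{ leaving }e^+}\frac{Y_{e'}}{1+Y_{e'}/b_{e'}}.
$$
The map $Y\mapsto Y/(1+Y/b)$ preserves the closed first quadrant and does not increase imaginary parts there. By induction, $Y_e$ lies in that quadrant, and $\operatorname{Im}Y_e$ is at most the sum of $\operatorname{Im}a_k$ over the subtree.

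It follows that the lags $\delta_k=-\arg V_k$, accumulated along paths from the root, increase across line $e$ by an amount between $0$ and $\operatorname{Im}Y_e/b_e$. Hence $\delta_k\le\vartheta_k$ on $\mathcal A(\underline r)$.

Fix $k$ and write $G_{ik}=V_iy_i$, with $y=0$ at the root. Using (1), the equation for this column of $G$ becomes
$$
\sum_lb_{il}V_iV_l\,(y_i-y_l)=\begin{cases}V_k,&i=k,\\0,&i\ne k.\end{cases}
$$
This is Kirchhoff's law on a tree with a single injection. Therefore
$$
K_{ik}=\sum_e\frac{a_kV_k^2}{b_eV_{e^-}V_{e^+}},
$$
where $e$ runs over the lines common to the paths from the root to $i$ and to $k$. Each nonzero term has argument $\arg\gamma_k-2\delta_k+\delta_{e^-}+\delta_{e^+}$, which lies in $[-\pi/2,\pi/2]$ by (7).

Thus $\operatorname{Re}K\ge0$, and $|V|$ is nondecreasing on $\mathcal A(\underline r)$. In particular, $|V(r)|>\underline r$ there.

*Step 2: no recurrent box.* Suppose that $\mathcal A(\underline r)$ contains a recurrent box. Put $w_i=|V_i|^2$ and $p_i=V_{s,i}^2$. Denote their values at $\underline r$, $r^-$ and $r^+$ by $(\underline w,\underline p)$, $(w^-,p^-)$ and $(w^+,p^+)$. Step 1, (8) and the hypothesis on $V_s(\underline r)$ give
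$$
\underline w\le w^-\le w^+,\qquad w^-\ne w^+,\qquad\underline p>p^-,\qquad p^+\ge p^-.
$$

We use the standard form of radial power flow in squared voltages [5], [14]. Multiply row $i$ of (1) by $V_i^*$. Summing imaginary parts over a subtree gives
$$
\operatorname{Im}(V_{e^+}^*V_{e^-})=f_e(p):=\frac1{b_e}\sum_{k\text{ below }e}p_k\operatorname{Im}\gamma_k.
$$
By Step 1, $\operatorname{Re}(V_{e^+}^*V_{e^-})>0$. The real parts therefore give
$$
F_i(w,p):=\sum_lb_{il}\Big(\sqrt{w_iw_l-f_{il}(p)^2}-w_i\Big)-p_i\operatorname{Re}\gamma_i=0,
$$
where $w$ is fixed at the root. The function $F_i$ is nonincreasing in $p$. As a function of $w$, it has a convex domain, is concave, and is strictly increasing in $w_l$ for each neighbor $l$ of $i$.

Write $F(w)=F(w,p^-)$. Then $F(w^-)=0$, $F(w^+)\ge0$ and $F(\underline w)\ge0$. Moreover, $F_k(\underline w)>0$ whenever $\gamma_k\neq0$.

Let $w^t=(1-t)\underline w+tw^+$, and take the largest $t$ with $w^t\le w^-$. Then $t<1$, and some bus $i$ has $w_i^t=w_i^-<w_i^+$. Concavity and monotonicity give
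$$
0\le F_i(w^t)\le F_i(w^-)=0.
$$
Hence $w^t$ and $w^-$ also agree at the neighbors of $i$. Repeating the argument, we find that $F_k(w^t)=0$ throughout the component of load buses containing $i$.

That component contains a bus $k$ with $\gamma_k\ne0$, since otherwise its voltages would not depend on $r$. At this bus, $F_k(w^t)\ge(1-t)F_k(\underline w)>0$, a contradiction. Lemma 1 completes the proof. ∎
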